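# On the largest advantage of stochastic encoders for scalar sources

Claude

*Autonomous unpublished manuscript*

## Abstract

At perfect perceptual quality, shared randomness can reduce the squared error of a fixed-rate codec by at most one half. With $N$ codewords, the uniform distribution on a circle misses this limit by about $\pi^2/(24N^2)$. In this paper we construct, for every large $N$, a scalar source which misses it by only about $3/(2N^3)$. We also prove that no scalar source of finite variance does asymptotically better, even in the constant. The source depends on $N$, and we leave the lower bound for vector sources open.

## 1 Introduction

A codec has perfect perceptual quality if its reconstructions are distributed like the data (Blau & Michaeli, 2018). Quantization under this constraint was studied by Li et al. (2011) and Saldi et al. (2015). With a deterministic encoder, the constraint doubles the smallest attainable squared error (Theis & Agustsson, 2021; Yan et al., 2021). Randomness shared between encoder and decoder can recover part of this loss. It cannot recover more than all of it, since fixing the randomness leaves an ordinary quantizer. We ask how close to a saving of one half a codec with $N=2^R$ codewords can come.

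Theis & Agustsson (2021) showed that universal quantization (Ziv, 1985) saves 38.9% on the circle at one bit. Their formulas for other rates give a saving of

$$1-\frac{1}{1+\frac N\pi\sin\frac\pi N}=\frac12-\frac{\pi^2}{24N^2}+O(N^{-4}).$$

Zhou & Tian (2024) proved that universal quantization is optimal for this source, and Zou et al. (2026) solved the circle for every number of messages and shared seeds. Any improvement therefore needs a different source. We know of no earlier example with a shortfall of smaller order than $N^{-2}$, and of no positive lower bound on the shortfall that is uniform over scalar sources.

Here we show that the smallest shortfall among scalar sources is asymptotically $\frac32N^{-3}$.

## 2 Perfect perceptual quality

Let $X$ be a real random variable of finite variance, and let $U$ be an independent uniform variable known to both encoder and decoder. A codec sends $f(X,U)\in\{1,\dots,N\}$ and reconstructs $Y=g(f(X,U),U)$. Define

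$$V_N=\min_{|C|\le N}\mathbb E\min_{y\in C}(X-y)^2,\qquad D_N=\inf_{f,g:\;Y\sim X}\mathbb E(X-Y)^2 .$$

The best deterministic encoder, paired with a stochastic decoder, has distortion $2V_N$. The lower bound is Theorem 2 of Theis & Agustsson (2021), and it is attained by sampling from the cell of an optimal quantizer. The saving due to a stochastic encoder is thus $1-D_N/(2V_N)$.

**Theorem 1.** *As $N\to\infty$,*

$$\inf_X\frac{D_N}{V_N}=1+\frac{3+o(1)}{N^3},$$

*where the infimum is over real sources of finite variance with $V_N>0$. Equivalently, the supremum of the saving over these sources is $\frac12-(\frac32+o(1))8^{-R}$.*

Section 3 and Appendix A give the example. Appendices B to E prove the lower bound.

The ratio is unchanged if the law $\mu$ of $X$ is multiplied by a constant, so we allow $\mu$ to have any finite mass. We write $z_S$ for the centroid of a set $S$, put $c(S)=\int_S(x-z_S)^2d\mu$, and denote unions by juxtaposition.

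## 3 A comb distribution

Our source consists of $N+1$ heavy blocks separated by light ones,

$$A_0,\ B_1,\ A_1,\ \dots,\ B_N,\ A_N .$$

A quantizer is one codeword short and has to merge two heavy blocks. We arrange that every adjacent pair is equally good to merge. The light blocks give the decoder a realistic output for each merged pair.

Set

$$T_i=\frac{6i(N+1-i)}{N(N+1)(N+2)},\qquad \sigma_i=\frac{2T_i}{1-T_i},\qquad 0\le i\le N+1,$$

so that $\sum_iT_i=1$. The block $A_i$ has mass 1 and centroid $a_i$. The block $B_i$ is an atom of mass $\sigma_i$ at $s_i$, with $B_0$ and $B_{N+1}$ empty. Appendix A chooses spacings $u_i=s_i-a_{i-1}$ and $v_i=a_i-s_i$ such that

$$u_i,\,v_i=\tfrac12+O(N^{-1}),\qquad u_i-v_i,\ u_{i+1}-v_i=O(N^{-2}).\tag{1}$$

For $i=0,\dots,N$, list the following cells in order.

| Cell | Weight | Decoded into |
|---|---|---|
| $B_iA_i$ | $(1-2T_i-T_{i+1})/2$ | $A_i$ |
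| $B_iA_iB_{i+1}$ | $(T_i+T_{i+1})/2$ | $A_i$ |
| $A_iB_{i+1}$ | $(1-T_i-2T_{i+1})/2$ | $A_i$ |
| $A_iB_{i+1}A_{i+1}$, if $i<N$ | $T_{i+1}$ | $B_{i+1}$ |

Counted with their weights, the first three cells contain mass $1-T_i-T_{i+1}$ from $A_i$, mass $T_i$ from $B_i$, and mass $T_{i+1}$ from $B_{i+1}$. Together they have mass 1 and centroid $a_i+b_i$, where

$$b_i=T_{i+1}u_{i+1}-T_iv_i .$$

We can now specify the inside of $A_i$. For each of these three cells $S$, it has an atom at $z_S-b_i$ whose mass is $\mu(S)$ times the weight of $S$. This uses only the masses and centroids of the blocks, and it gives $A_i$ the required mass and centroid.

### 3.1 Vector quantization

Appendix A shows that, for large $N$, every partition into $N$ listed cells is an optimal quantizer, and that

$$V_N=1+O(N^{-1}).\tag{2}$$

About half of this error comes from the merged pair and half from the light blocks.

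### 3.2 Universal quantization

The weights sum to $N$. Lay the listed cells along $[0,N)$ as consecutive intervals whose lengths are their weights, and select those containing $U,U+1,\dots,U+N-1$. This form of dithering is known as systematic sampling (Madow, 1949).

The cells containing any given nonempty block are consecutive and have total weight 1. The selected cells therefore partition the source, and the encoder sends the index of the one containing $X$.

For a cell $S$ decoded into $A_i$, the decoder outputs $z_S-b_i$. For the cell decoded into $B_i$, it outputs $s_i$. The atoms of $A_i$ receive the correct mass by construction, and $B_i$ receives $T_i(2+\sigma_i)=\sigma_i$. Hence $Y\sim X$.

Since every selected partition is optimal, the only additional error comes from moving the centroids:

$$\mathbb E(X-Y)^2-V_N=\sum_ib_i^2+\sum_i\sigma_i\Big(\frac{u_i-v_i}{2+\sigma_i}\Big)^2 .$$

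By (1), the second sum is $O(N^{-4})$ and $b_i=\frac12(T_{i+1}-T_i)+O(N^{-3})$. Using $\sum_{i=0}^N(T_{i+1}-T_i)^2=12/(N(N+1)(N+2))$ and (2), we obtain

$$\frac{D_N}{V_N}\le1+\frac3{N^3}+O(N^{-4}).$$

## 4 Discussion

The advantage of stochastic encoders can approach its limit like $8^{-R}$, compared with $4^{-R}$ for the circle. The example embeds in any dimension, so the circle does not have the best order even among planar sources. Its atoms are not essential. By the approximation argument in Appendix B, they can be smoothed with an arbitrarily small change in the ratio.

The lower bound shows that the comb is essentially forced. Where a nearly ideal codec moves a small but non-negligible amount of mass, the source must resemble equally spaced heavy blocks with light blocks between them. The amount moved can change only slowly along such a chain. Optimizing its profile gives the parabola $T_i$ and the constant 3.

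Our results are asymptotic, and the source changes with the rate. The lower bound also uses the ordering of the line throughout. Whether vector sources can approach one half faster than $N^{-3}$ remains open.

## Appendix A

Here we choose the spacings and prove the claims of Section 3.1. Expanding squares gives

$$I_i:=c(B_iA_iB_{i+1})+c(A_i)-c(B_iA_i)-c(A_iB_{i+1})=\sigma_i\sigma_{i+1}H_i\ge0,\tag{3}$$

where

$$H_i=\frac1{1+\sigma_i+\sigma_{i+1}}\Big(2v_iu_{i+1}+\frac{\sigma_iv_i^2}{1+\sigma_i}+\frac{\sigma_{i+1}u_{i+1}^2}{1+\sigma_{i+1}}\Big).$$

Put $L_i=\sigma_iu_i^2/(1+\sigma_i)$. Extend $\sigma$ by zeros and require, for all $i\in\mathbb Z$,

$$\frac{u_i^2-v_i^2}{1+\sigma_i}=\sigma_{i+1}H_i-\sigma_{i-1}H_{i-1},\qquad u_i^2+v_i^2-\frac{(u_i-v_i)^2}{2+\sigma_i}-L_i+I_i=\frac12.\tag{4}$$

At $\sigma=0$, a solution is $u=v=\frac12$. The derivative there in $(u,v)$ is the invertible map $(\dot u,\dot v)\mapsto(\dot u-\dot v,\dot u+\dot v)$. The implicit function theorem in $\ell^\infty(\mathbb Z)$ gives a solution that is Lipschitz in $\sigma$ near zero. By local uniqueness, it commutes with shifts of the index.

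Since $\sigma_i=O(N^{-1})$ and $\sigma_{i+1}-\sigma_i=O(N^{-2})$, we get $u_i,v_i=\frac12+O(N^{-1})$ and $u_{i+1}-u_i=O(N^{-2})$. Then $H_i=\frac12+O(N^{-1})$, and the first equation of (4) gives $u_i-v_i=O(N^{-2})$. This proves (1).

Give $B_i$ the price $L_i+I_{i-1}$. Give $A_i$ the price $\frac12+c(A_i)-I_i$, shared among its atoms in proportion to mass. By (3) and (4), every listed cell $S$ has price exactly $\frac12+c(S)$. We claim that, for large $N$, every interval $S$ has nonnegative slack

$$\tfrac12+c(S)-\operatorname{price}(S).$$

First consider unions of whole blocks with at most two heavy blocks. A single $B_i$ has slack $\frac12-o(1)$, and a single $A_i$ has slack $I_i$. The only other unlisted cases add outer light blocks to a merged pair. Adding $B_j$ raises $c$ by $(1+o(1))\sigma_j$ and the price by only $(\frac14+o(1))\sigma_j$.

For the remaining intervals, note that the atoms of $A_i$ lie within $o(1)$ of $a_i$. From left to right, their masses tend to $\frac12,0,\frac12$. Suppose $S$ meets $k$ heavy blocks.

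- If $k=1$ and the block is split, the slack is at least $\frac14-o(1)$.
- If $k=2$ and a block is split, the limiting masses are $(\frac12,\frac12)$ or $(\frac12,1)$, up to reflection. The limiting slacks are $\frac14$ and $\frac1{12}$.
- If $k=3$, the masses $(\frac12,1,\frac12)$, $(\frac12,1,1)$ and $(1,1,1)$ give $\frac12$, $\frac{13}{20}$ and $1$.
- If $k\ge4$, the slack is at least $(1-o(1))k(k^2-1)/24-(k-1)/2-O(k/N)>0$.

This proves the claim. Optimal quantizers have interval cells, so $V_N$ is at least the total price minus $N/2$. Every partition into $N$ listed cells attains this bound. Thus

$$V_N=\tfrac12+\sum_iL_i+\sum_ic(A_i)=1+O(N^{-1}).$$

## Appendix B

Here we set up the lower bound. If it fails, there is a $\kappa\in(0,3)$ and, for infinitely many $N$, a source and a codec with $Y\sim X$ whose distortion $D$ satisfies

$$D-V\le\varepsilon:=\kappa V/N^3,\qquad V:=V_N>0 .$$

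All limits below are taken along this sequence.

We may assume that each source has finite support. Indeed, suppose $X$ and $X'$ are coupled with $\|X-X'\|_2\le\theta$. To code $X'$, sample $X$ given $X'$, apply the codec, and pass the output through the conditional law of $X'$ given $X$. All randomness can be taken from $U$. This changes $\sqrt D$ by at most $2\theta$, while $\sqrt{V_N}$ changes by at most $\theta$.

Multiply $\mu$ by a constant so that $V_N-V_{N+1}=\frac12$. In particular, $V\ge\frac12$. We remain free to *rescale* lengths by $k$ and masses by $k^{-2}$, which preserves all distortions.

The next lemma adapts classical facts about facility location on a line (Denardo et al., 1982; Brimberg & ReVelle, 1998).

**Lemma 1.** *There is a 1-Lipschitz function $r\ge0$ such that $\int r^2d\mu=V+N/2$ and*

$$G(y):=\int\big(r(x)^2-(x-y)^2\big)_+\,d\mu(x)\le\tfrac12\quad\text{for all }y.$$

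*Proof.* Let $y$ range over centroids of subsets of the support. Consider the linear program which minimizes $\sum_{x,y}\mu(x)p_{xy}(x-y)^2$ subject to

$$\sum_yp_{xy}\ge1,\qquad 0\le p_{xy}\le w_y,\qquad \sum_yw_y\le N+\tfrac12.$$

We may take equality in the last constraint. Systematic sampling with weights $w_y$, in increasing order of $y$, selects $N$ or $N+1$ points with equal probability, counting repetitions. It misses $[x-s,x+s]$ with probability at most $\sum_{|y-x|>s}p_{xy}$. The value of the program is therefore at least $(V_N+V_{N+1})/2$.

By duality, there are $\alpha(x)\ge0$ and $\lambda\ge0$ with

$$\int(\alpha(x)-(x-y)^2)_+d\mu\le\lambda,\qquad \int\alpha\,d\mu-\lambda(N+\tfrac12)\ge\frac{V_N+V_{N+1}}2.$$

The first inequality extends to all real $y$, by moving $y$ to the centroid of the set where the integrand is positive. Summing it over an optimal codebook gives $\int\alpha\,d\mu\le V_n+n\lambda$. The second inequality forces equality for both $n=N$ and $n=N+1$. Hence $\lambda=\frac12$.

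Among such $\alpha$, choose one minimizing $\int\alpha^2d\mu$, and put $r=\sqrt\alpha$. If $r(x)>r(x')+|x-x'|$, transfer a small amount of $\alpha\,d\mu$ from $x$ to $x'$. This increases no $G(y)$ and decreases $\int\alpha^2d\mu$, a contradiction. So $r$ is 1-Lipschitz on the support, and we extend it to $\mathbb R$. ∎

Define the *slack* of a cell $S$ with codeword $y$ by

$$\begin{aligned}h(S,y)&=\tfrac12-\int_S(r^2-(x-y)^2)\,d\mu\\&=\big[\tfrac12-G(y)\big]+\int_S((x-y)^2-r^2)_+d\mu+\int_{S^c}(r^2-(x-y)^2)_+d\mu.\end{aligned}\tag{5}$$

All three terms are nonnegative. With $h(S)=h(S,z_S)$, we have $h(S,y)=h(S)+\mu(S)(y-z_S)^2$. For disjoint sets,

$$h(SS')=h(S)+h(S')-\tfrac12+W(S,S'),\qquad W(S,S')=\frac{\mu(S)\mu(S')}{\mu(SS')}(z_S-z_{S'})^2.\tag{6}$$

Let $\mathbb E\sum$ denote a sum over the codec's nonempty cells, averaged over $U$. For a set $K$, put

$$\nu(K)=\mathbb E\sum_{y\in K}1,\qquad \varepsilon(K)=\mathbb E\sum_{y\in K}h(S,y).$$

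Lemma 1 gives $\varepsilon(\mathbb R)\le\varepsilon$, and perfect perceptual quality gives $\mathbb E\sum_{y\in K}\mu(S)=\mu(K)$. Let $\gamma$ be the joint measure of input and output. By (5), for every $\theta>0$,

$$\int_{|x-y|\ge r(x)+\theta}|x-y|\,d\gamma\le\varepsilon/\theta.\tag{7}$$

**Lemma 2.** *We have $D=O(N)$ and $\varepsilon=O(N^{-2})$.*

*Proof.* Consider a cell of mass $p$, centroid $z$, codeword $y$ and slack $h$. Let $d$ be its mean absolute deviation from $z$. Splitting it at $z$ gives two parts with $W\ge pd^2$, so $pd^2\le\frac12+h$ by (6). Average

$$r(y)\le(r(x)-|x-z|)_++2|x-z|+|z-y|$$

over the cell and use $G(z)\le\frac12$. This gives $\sqrt p\,r(y)\le4\sqrt{\frac12+h}$. Hence $V+N/2=\mathbb E\sum p\,r(y)^2\le8N+16\varepsilon$, which implies both claims. ∎

We next measure how much the codec moves across a point $t$. Since both marginals of $\gamma$ are $\mu$, we can define

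$$J(t)=\gamma(x\le t<y)=\gamma(y\le t<x),$$

$$F(t)=\int_{x\le t<y\ \text{or}\ y\le t<x}|x-t|\,d\gamma=\int_{y>t}(y-x)\,d\gamma=\mathbb E\sum_{y>t}\mu(S)(y-z_S).$$

The Cauchy–Schwarz inequality gives

$$F(t)^2\le2J(t)D,\qquad |F(t')-F(t)|^2\le\mu((t,t'])\,\varepsilon((t,t']).\tag{8}$$

As a local length scale we use a variant of the radius of Mettu & Plaxton (2003),

$$\rho(t)=\min\{s>0:s^2\mu([t-s,t+s])\ge1\},$$

which is 1-Lipschitz. Put $\delta(t)=F(t)\rho(t)$. This function is invariant under rescaling and vanishes to the left of the support. By (8), its jumps are at most $\sqrt\varepsilon$.

**Lemma 3.** *Let $c_1<\dots<c_N$ be an optimal codebook, with midpoints $\tau_j=(c_j+c_{j+1})/2$. Then $c_{j+1}-c_j\le5\rho(\tau_j)$ and*

$$\frac D2\le\sum_j(c_{j+1}-c_j)F(\tau_j)+\sqrt{\varepsilon V}.$$

*Proof.* If the first claim failed, adding the codeword $\tau_j$ would save at least $(3/2)^2-1>\frac12$ on the points within $\rho(\tau_j)$ of it.

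For the second, let $q(y)$ be the codeword nearest to $y$, with ties broken to the left. Equality of the marginals gives

$$\int(y-x)y\,d\gamma=\frac D2,\qquad\int(y-x)q(y)\,d\gamma=\sum_j(c_{j+1}-c_j)F(\tau_j).$$

Their difference is $\mathbb E\sum\mu(S)(y-z_S)(y-q(y))\le\sqrt{\varepsilon V}$. ∎

## Appendix C

The following lemma shows that the source resembles a comb wherever $\delta$ is small but not negligible. We write $a\ll b$ for $a/b\to0$.

**Lemma 4.** *Let $t=t(N)$ satisfy $\sqrt{\varepsilon D}\ll\delta(t)\ll1$. After shifting and rescaling to suitable local units, $t$ is bounded and:*

1. *$\mu$ converges vaguely to the counting measure on $\mathbb Z$, and $r(k)\to1/\sqrt2$ for each integer $k$.*
2. *Locally uniformly, $F/F(t)\to1$ and $G(y)\to\sum_k(\frac12-(y-k)^2)_+$.*
3. *Any fixed neighborhood of an integer contains a codeword with probability tending to 1.*
4. *$\mu(K)$ and $\nu(K)$ are $O(\varepsilon)$ for compact $K$ disjoint from $\frac12\mathbb Z$.*

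*Proof.* It suffices to find, within any subsequence, a further subsequence on which the claims hold. Note that $\varepsilon\ll\delta(t)^2$.

**Passing to a limit.** Normalize so that $t=0$ and $\rho(0)=1$. Then $\mu((-1,1))\le1\le\mu([-1,1])$. The Lipschitz property and $G(x)\le\frac12$ give

$$\mu([x-r(x)/4,\ x+r(x)/4])\le r(x)^{-2}.\tag{9}$$

In particular, $r(0)\le4$. We may assume that $r\to r_*$ locally uniformly and that the masses of all rational intervals converge in $[0,\infty]$. Let $\Omega\supseteq(-1,1)$ be the largest open interval on whose compact subsets the masses stay bounded. We may also assume $\mu\to\mu_*$ vaguely on $\Omega$. By (9), $r_*$ vanishes at any finite endpoint of $\Omega$.

Fix a compact $K\subset\Omega$ and a small $\theta>0$. Consider the points $x$ with $|x-y|\le r(x)+\theta$ for some $y\in K$. Since $r$ is 1-Lipschitz, they lie in $\Omega$ and stay away from its finite endpoints. By (9) on dyadic intervals, those with $|x|\ge L$ have mass $O(L^{-2})$ for large $L$. Their integrands in $G(y)$ are $O(1+|x|)$.

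It follows that $G$ converges locally uniformly on $\Omega$ to the function $G_*$ defined by $r_*$ and $\mu_*$. Using (7) for all other inputs, and then (5), we also get

$$\mu(K)=O(\nu(K)+\varepsilon),\qquad \nu(K)=O(\varepsilon)\ \text{ if }G_*<\tfrac12\text{ on }K.\tag{10}$$

**The limit is discrete.** By (8), $F=(1+o(1))\delta(0)\to0$ on compact subsets of $\Omega$. Integrating $F$ over a neighborhood of $K$ shows that

$$\gamma(x\in K,\ |x-y|>\theta)\to0\quad\text{for every }\theta>0.$$

Let $a$ lie in the support of $\mu_*$. Every neighborhood of $a$ then contains a codeword with probability tending to 1, so $G_*(a)=\frac12$ by (5).

No other support point $x$ can have $|x-a|<r_*(x)$. Otherwise the mass near $x$, which is mostly decoded near $x$, would be missing from the cell of the codeword near $a$. The last term of (5) would then keep the expected slack away from zero.

Thus $a$ is an isolated atom, of mass $m_a$ with $m_ar_*(a)^2=\frac12$, and

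$$G_*(y)=\sum_a\big(\tfrac12-m_a(y-a)^2\big)_+.$$

Each term vanishes at and beyond the neighboring atoms.

**The gaps.** Let $(a,a')$ be a component of $\Omega\setminus\operatorname{supp}\mu_*$, with endpoint masses $m,m'$. We assign mass $\infty$ to a finite endpoint of $\Omega$ and mass 0 to $\pm\infty$. By symmetry, assume $m\ge m'$. Then $a$ is finite, because $\mu([-1,1])\ge1$.

If both endpoints are atoms, let $z$ be their centroid and $W=mm'(a'-a)^2/(m+m')$. Their two terms in $G_*$, before taking positive parts, sum to

$$1-W-(m+m')(y-z)^2.$$

Hence $W\ge\frac12$, and $G_*$ reaches $\frac12$ inside the gap only if $W=\frac12$ and $y=z$. If an endpoint is not an atom, then $G_*<\frac12$ throughout the gap. In all cases $a+r_*(a)<a'$. Choose $t'$ strictly between these two numbers.

We claim that both endpoints are atoms, with $m=m'$ and $W=\frac12$. Otherwise we show $J(t')=O(\varepsilon)$, which contradicts (8) and $F(t')\gg\sqrt{\varepsilon D}$.

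Take $\theta$ small. By (7), inputs $x\le a+\theta$ send only $O(\varepsilon)$ mass across $t'$. If $G_*<\frac12$ throughout the gap, then $\mu([a+\theta,t'])=O(\varepsilon)$ by (10), and we are done.

The remaining case is $W=\frac12$ with $m>m'$. Here $z-a<r_*(a)$ and $a'-z<r_*(a')$. Put $Z=[z-\theta,z+\theta]$. Up to $O(\varepsilon)$, all mass crossing $t'$ to the right starts in $Z$ and ends beyond $a'-\theta$. If $r_*(z)<a'-z$, this mass is $O(\varepsilon)$ by (7).

Otherwise $r_*(z)\ge a'-z>z-a$. Whenever there is a codeword near $a$, (5) places all of $Z$ in its cell, apart from expected mass $O(\varepsilon)$. Such a codeword exists with probability tending to 1, so

$$J(t')\le O(\varepsilon)+o(\mu(Z)).$$

On the other hand, (5) places the mass near $a'$ in the cell of each codeword in $Z$, up to the same error. Counting crossings to the left gives $J(t')\ge\frac12m'\nu(Z)-O(\varepsilon)$. By (10), $\mu(Z)=O(J(t')+\varepsilon)$. Again $J(t')=O(\varepsilon)$, which proves the claim.

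Every gap therefore joins atoms of equal mass $m$ at distance $m^{-1/2}$. So $\Omega=\mathbb R$, and a final shift and rescaling turn $\mu_*$ into the counting measure on $\mathbb Z$. Then $G_*=\frac12$ exactly on $\frac12\mathbb Z$, and (10) gives the last claim. ∎

## Appendix D

Here we show that the amount moved changes slowly along the comb. We keep the hypotheses and local units of Lemma 4 and write $\delta=\delta(t)$. In these units, $\rho$ lies locally between $1/\sqrt2-o(1)$ and $1+o(1)$, so $F\asymp\delta$.

Cut the line at points converging to $\mathbb Z\pm\frac15$. This gives blocks $A_i$ around $i$ and $B_i$ around $i-\frac12$, closed on the right, with masses $m_i$ and $\sigma_i$. Let $t_i$ be the left endpoint of $B_i$, and put

$$F_i=F(t_i),\qquad \ell_i=m_i^{-1/2},\qquad e_i=h(A_i),\qquad\varepsilon_i=\varepsilon(B_iA_i),$$

$$\Phi_i=F_i\ell_i-\tfrac32(F_i\ell_i)^2+\tfrac14e_i .$$

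The quantity $\Phi_i$ is invariant under rescaling.

**Lemma 5.** *For each fixed $i$, we have $\Phi_i=(1+o(1))F_i=(1+o(1))\sigma_i/4$ in local units, and*

$$|\Phi_i-\Phi_{i-1}|\le\sqrt{\varepsilon_{i-1}}+o\big(\sqrt{\varepsilon_{i-1}+\varepsilon_i+\varepsilon_{i+1}}\big)+O(\varepsilon+\delta^4).$$

*Proof.* Put $\beta=\varepsilon+\sqrt{\delta(\varepsilon_{i-1}+\varepsilon_i+\varepsilon_{i+1})}$, so that $\beta\ll\delta$. Below, $j\in\{i-1,i,i+1\}$, and "near" means within $1/100$.

**The cells.** By (7) and $r(k)\to1/\sqrt2$, inputs farther than 2 from $t_j$ contribute $O(\varepsilon)$ to $F_j$. Also, by (7) and Lemma 4(4), all but $O(\varepsilon)$ of the mass crossing $t_j$ to the right lands in $B_j$. Thus $F_j\le4\sigma_j+O(\varepsilon)$, and $\sigma_j\gg\varepsilon$.

With probability tending to 1, there are codewords close to both $j-1$ and $j$. Each point of $B_j$ is missing from at least one of their cells. By (5), this forces $r(j-\frac12)\le\frac12+o(1)$. The Lipschitz property gives $r(j-\frac12)\ge\frac15$. These bounds hold at every fixed half-integer.

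Now (5) and Lemma 4(4) determine the cells, apart from an exceptional set $E$ with $\int_E(1+|x|)d\mu=O(h(S,y)+\varepsilon)$:

- A codeword near $j-\frac12$ has the cell $A_{j-1}B_jA_j$.
- A codeword near an integer $k$ has a cell containing $A_k$ and contained in $B_kA_kB_{k+1}$.

Other codewords in a bounded window contribute $O(\varepsilon)$, by Lemma 4(4) and (7). Since cells are disjoint, $\nu$ is locally bounded and $\nu(A_k)\to1$.

Put $T_j=\nu(B_j)$. Counting the mass decoded into $B_j$ gives

$$\sigma_j=T_j(m_{j-1}+\sigma_j+m_j)+O(\varepsilon).\tag{11}$$

The mass sent from $A_{j-1}$ to $B_j$ is $T_jm_{j-1}+O(\varepsilon)$. Hence $T_j=O(F_j+\varepsilon)$, and $\sigma_j\asymp T_j\asymp\delta$. The same mass, up to $O(\varepsilon)$, must return across $t_j$. So a fraction $\frac12+o(1)$ of $B_j$ is sent to $A_{j-1}$, and likewise to $A_j$.

Let $z_j$ be the centroid of $A_{j-1}B_jA_j$. A cell with codeword near $j-\frac12$ has $\mu(S)|z_S-z_j|=O(h(S,y)+\varepsilon)$. Since outputs are distributed like inputs, Cauchy–Schwarz gives

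$$\int_{B_j}|y-z_j|\,d\mu(y)\le\sqrt{\sigma_j\varepsilon_j}+O(\varepsilon)=O(\beta).\tag{12}$$

**Both pairs have small slack.** Let $k\in\{i-1,i\}$. Consider a cell with codeword $y$ near $k$ which contains fractions $p$ of $B_k$ and $q$ of $B_{k+1}$. The function $r(x)^2-(x-y)^2$ has bounded Lipschitz constant on these blocks. By (12),

$$\begin{aligned}h(S,y)\ge{}&(1-p)(1-q)\,h(A_k)+p(1-q)\,h(B_kA_k)\\&+(1-p)q\,h(A_kB_{k+1})+pq\,h(B_kA_kB_{k+1})-O(\beta).\end{aligned}$$

Apply $\mathbb E\sum$ and call the resulting coefficients $w_0,\dots,w_3$. Their sum tends to 1, while $w_1+w_3$ and $w_2+w_3$ tend to $\frac12$. Hence $w_0-w_3\to0$. The identity (3), with masses divided by $m_k$, shows that

$$0\le h(A_k)+h(B_kA_kB_{k+1})-h(B_kA_k)-h(A_kB_{k+1})=O(\delta^2).$$

We may therefore move weight $\min(w_0,w_3)$ from each outer term to each middle term. Both middle coefficients become $\frac12+o(1)$, and we conclude that

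$$h(B_kA_k),\ h(A_kB_{k+1})=O(\beta),\qquad e_k=O(\delta^2+\beta).\tag{13}$$

Summing over codewords near $i-\frac12$ instead gives

$$T_i\,h(A_{i-1}B_iA_i)=O(\varepsilon).\tag{14}$$

**Crossing one gap.** Abbreviate $A_{i-1},B_i,A_i$ to $A,B,A'$, with masses $m,\sigma,m'$ and centroids $a,s,a'$. Put

$$n=\tfrac12(m+\sigma+m'),\qquad \omega=m(s-a),\qquad\eta=\delta^2+\beta/\delta.$$

By (12), $s-z_i=O(\beta/\delta)$, so $m'(a'-s)=\omega+O(\beta/\delta)$. Adding the two flows across $t_i$, and using (11) and (12), gives

$$F_i=T_im(t_i-a)+T_im(s-t_i)+O(\beta)=\frac{\sigma\omega}{2n}+O(\beta).\tag{15}$$

Since $\omega\to\frac12$ and $n\to1$, this and (13) prove the first claim of the lemma.

Apply (6) to $AB$ and $BA'$ and use (13):

$$e_i-e_{i-1}=W(A,B)-W(B,A')+O(\beta)=\frac{2n\sigma\omega^2(m'-m)}{m(m'+\sigma)\,m'(m+\sigma)}+O(\beta).\tag{16}$$

In particular, $m'-m=O(\delta+\beta/\delta)$. The factors in each of $m(m'+\sigma)$ and $m'(m+\sigma)$ sum to $2n$, so both products equal $n^2(1+O(\eta))$.

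Next, (6), (13) and (14) give

$$\tfrac12+O(\eta)=W(AB,A')=\frac{2n\omega^2}{m'(m+\sigma)}+O(\eta).$$

Thus $\omega=\frac12\sqrt n\,(1+O(\eta))$, and (15) yields $\sigma=4F_i\sqrt n\,(1+O(\eta))$. With $\bar m=(m+m')/2$, we then have $n=\bar m+2F_i\sqrt{\bar m}+O(\eta)$.

Substitute these into (16). Since $\delta|m'-m|\eta=O(\delta^4+\beta)$,

$$\begin{aligned}e_i-e_{i-1}&=2F_i(m'-m)\bar m^{-3/2}-6F_i^2(m'-m)\bar m^{-2}+O(\delta^4+\beta)\\&=-4F_i(\ell_i-\ell_{i-1})+6F_i^2(\ell_i^2-\ell_{i-1}^2)+O(\delta^4+\beta).\end{aligned}$$

Up to $O(\delta^4+\beta)$, therefore, $\Phi_i$ equals the expression for $\Phi_{i-1}$ with $F_{i-1}$ replaced by $F_i$. By (8), this replacement changes its value by at most $(1+o(1))\sqrt{\varepsilon_{i-1}}$. ∎

## Appendix E

We now finish the proof of Theorem 1. Given sequences with $\sqrt{\varepsilon D}\ll\delta_-\le\delta_+\ll1$, call $t$ *regular* if $\delta_-\le\delta(t)\le\delta_+$. Lemmas 4 and 5 hold along every sequence of regular points, so their estimates are uniform over these points.

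Overlapping windows around regular points contain the same heavy clusters, so we can fix the cuts of Appendix D once for all of them. Call each $B_iA_i$ a *site*. Take all sites within ten sites of a regular point, and group them into maximal *runs* of consecutive sites.

Each site contains a codeword with probability $1-o(1)$, so there are at most $(1+o(1))N$ sites in total. Summing within runs, Lemma 5 and $N\varepsilon\to0$ give

$$\Big(\sum(\Phi_i-\Phi_{i-1})^2\Big)^{1/2}\le(1+o(1))\sqrt\varepsilon+O(\sqrt N\delta_+^4).\tag{17}$$

**The distortion is bounded.** We claim that $\sup_t\delta(t)=O(\sqrt{N\varepsilon})$. Otherwise, by Lemma 2, we can pass to a subsequence and choose admissible $\delta_\pm$ with

$$\sqrt{N\varepsilon}\ll\delta_-\ll\delta_+\ll\min\{\sup_t\delta(t),\,N^{-1/3}\}.$$

The function $\delta$ starts at zero and has jumps of at most $\sqrt\varepsilon$. So there is an interval of regular points along which it rises from $(1+o(1))\delta_-$ to $(1-o(1))\delta_+$. This interval lies in one run. By (17) and Cauchy–Schwarz,

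$$\delta_+=O\big(\delta_-+\sqrt{N\varepsilon}+N\delta_+^4\big)=o(\delta_+),$$

a contradiction.

Lemma 3 now gives $V=O(\sqrt{N^3\varepsilon})=O(\sqrt V)$. Hence $V=O(1)$, $\varepsilon\asymp N^{-3}$ and $\sup_t\delta(t)=O(1/N)$.

**An upper bound on $V$.** Take $\delta_-=N^{-5/4}$ and $\delta_+=N^{-3/4}$. The midpoints in Lemma 3 that are not regular contribute $O(N^{-1/4})$ in total. For a regular midpoint $\tau_j$, the interval $[c_j,c_{j+1}]$ lies in a run, and $F$ is constant on it up to a factor $1+o(1)$. The integral of $F$ over site $i$ is $(1+o(1))\Phi_i$. Therefore

$$\frac V2\le(1+o(1))\sum_i\Phi_i+o(1).\tag{18}$$

On a run of $n$ sites, summation by parts gives

$$\sum_{i=1}^n\Phi_i=\frac n2(\Phi_1+\Phi_n)+\sum_{i=1}^{n-1}\Big(\frac n2-i\Big)(\Phi_{i+1}-\Phi_i).$$

The end sites contain no regular point, so $\Phi_1,\Phi_n=O(N^{-5/4})$. The squared coefficients in the last sum add up to at most $n^3/12$. Summing over all runs and applying Cauchy–Schwarz with (17), we get

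$$\sum_i\Phi_i\le\sqrt{N^3\varepsilon/12}+o(1)=\sqrt{\kappa V/12}+o(1).$$

Together with (18), this yields

$$V\le\kappa/3+o(1).\tag{19}$$

**A lower bound on $V$.** Consider an optimal quantizer with $N+1$ codewords. Its distortion is $V-\frac12$, which stays below $\frac12$ by a fixed margin, by (19). By Lemma 1, its slacks sum to zero, so each of them vanishes. In any local window, (5) and Lemma 4(2) therefore place its codewords within $o(1)$ of $\frac12\mathbb Z$.

A codeword near a half-integer would, by (5), have both adjacent heavy clusters in its cell. That would cost $\frac12-o(1)$, which is impossible. So all codewords in the window lie within $o(1)$ of integers.

Each light block in a run consequently costs at least $(\frac14-o(1))\sigma_i=(1-o(1))\Phi_i$, with $\sigma_i$ in local units. By (18),

$$V-\tfrac12\ge(1-o(1))\sum_i\Phi_i\ge\frac V2-o(1).$$

Thus $V\ge1-o(1)$. Since $\kappa<3$, this contradicts (19) and proves Theorem 1. ∎
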